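# A Short Proof for Online k-means Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In online k-means clustering with outliers, each arriving point must at once be made a center, marked as an outlier, or ignored. Bhaskara and Ruwanpathirana (2020) showed that adaptive sampling achieves a constant factor approximation, up to a small additive error, with few centers and few marked points. This paper makes two contributions:

1. We give a short, self-contained proof of their main theorem. Every point receives one uniform random label, and the analysis needs only the triangle inequality, linearity of expectation and Markov's inequality.

2. The proof gives a stronger statement. The original bounds trade centers against marked points through a parameter $L$, ideally a guess for the logarithm of the stream length. We attain the best case of both bounds without a guess.

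**Keywords:** Online algorithms, k-means clustering, Outliers, Adaptive sampling

## 1. Introduction

The k-means problem asks for $k$ centers that minimize the total squared distance from the data points to their nearest centers. A standard tool for it is *adaptive sampling*, in which a point becomes a center with probability proportional to its squared distance from the existing centers (see Arthur and Vassilvitskii, 2007). This rule favors outliers. One remedy is to cap the sampling probabilities (Bhaskara et al., 2019; Grunau and Rozhoň, 2022), which corresponds to the penalty formulation of Charikar et al. (2001).

**Online model.** We consider a stream of unknown length, in which the decision about each point is made on arrival and is final. Meyerson (2001) introduced adaptive sampling in this model for facility location, and Liberty et al. (2016) applied it to k-means. The usual analysis cuts each optimal cluster into rings and bounds the cost paid while waiting for a center in each ring; Lang (2017) gives a compact version. These analyses do not treat outliers, and the ratio proved by Liberty et al. is logarithmic when the stream length is unknown. Later work on related models includes Bhattacharjee and Moshkovitz (2021), who have no outliers, and Guo et al. (2020), who allow centers to be exchanged.

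Bhaskara and Ruwanpathirana (2020), whom we cite as BR, obtained a constant ratio in the presence of outliers. Theirs is the only proof of this theorem that we know. It divides the stream into phases of two types, classifies them by whether outliers dominate, and defines success for each class. Three counting arguments and a Chernoff bound then control the number of phases, which yields a logarithmic ratio. A comparison with a two-pass algorithm and a norm sampling lemma make the ratio constant. A further argument removes the need for an upper bound on the optimum.

### 1.1. Our results

**Clustering with outliers.** The input is a sequence $V=(u_1,\dots,u_n)$ in $\mathbb R^d$. It is arbitrary, but fixed independently of the algorithm's random choices. Given $z$, let $V_{\rm in}$ be a set of *inliers* whose optimal k-means cost is smallest among the subsets that omit at most $z$ points. We write $\mathrm{OPT}$ for this cost and call the omitted points *outliers*. For a target cost $\xi>0$, put

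$$\Lambda=\max\left(1,\ \log\frac{\mathrm{OPT}}{\xi}\right).$$

**Theorem 1** *There is a randomized online algorithm that is given integers $k\ge1$, $z\ge0$ and reals $\xi>0$, $\epsilon\in(0,1)$, and that adds each arriving point to a set of centers $C$, adds it to a set of marked points $M$, or ignores it. On every input, item 1 below always holds, and items 2–4 hold together with probability at least $9/10$.*

1. *Each point is processed in time $O(kd(1+\log n))$.*
2. *$|C|=O\left(\frac k\epsilon(1+\log n)\Lambda\right)$.*
3. *$\sum_{u\in V_{\rm in}\setminus M}d^2(u,C)\le 241\,\mathrm{OPT}+\epsilon\xi$.*
4. *$|M|=O(z\Lambda)$.*

The main theorem of BR (their Theorem 2) takes an additional parameter $L>1$. It gives time $\widetilde O(kd)$ per point, cost $O(1)\cdot\mathrm{OPT}+\epsilon\xi$, and

$$|C|=O\left(\frac k\epsilon(\log n+L)\Lambda\right),\qquad |M|=O\left(z\left(\frac{\log n}{L}+1\right)\Lambda\right).$$

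Their algorithm also receives $z$ and succeeds with constant probability, as their Algorithm 3 and Theorem 21 make explicit. Theorem 1 therefore implies their theorem for all $L$ at once. Setting $z=0$ gives their result without outliers (their Theorem 1).

**Techniques and their sources.** The sampling rule is Meyerson's. Raising its scale after too many selections follows Charikar et al. (2003) and Liberty et al. (2016), and doubling upon finding many well-separated points goes back to Charikar et al. (2004). From BR we take the marking of capped points, the denser second sample, and the reset at each doubling. We also use their observation that points sampled with similar probabilities are well separated.

Implementing the coins by uniform labels is standard, as is counting samples by summing their probabilities; both appear, for example, in Cohen et al. (2026). It is also well known that a random member of a cluster is a good center (Arthur and Vassilvitskii, 2007), and that the smallest label in a set reflects its size (Cohen, 1997).

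The simplification comes from two choices. First, we define the exceptional points, and one representative for each optimal cluster, *from the labels alone*, without reference to the algorithm's state. The geometric arguments then become deterministic and need no phases, rings or waiting times. Second, the algorithm itself groups its samples by probability, and doubles when one group reaches size $\Theta(k)$. This test does not involve $n$, and it bounds $|C|$ and $|M|$ through a single inequality.

## 2. Notation and outline

We write $d(u,v)=\|u-v\|$ and $d(u,S)=\min_{v\in S}d(u,v)$, with $d(u,\emptyset)=\infty$. Logarithms have base 2 unless another base is shown. Repeated points count as distinct elements of the stream.

Fix optimal centers $C^*$ for $V_{\rm in}$. Assigning each inlier to a nearest center splits $V_{\rm in}$ into at most $k$ nonempty *optimal clusters*. The analysis uses the quantity

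$$F=\frac{\max(\xi,\mathrm{OPT})}{k},$$

which the algorithm does not know.

### 2.1. Outline of the paper

Section 3 gives the algorithm, which maintains a scale $f$. In §3.1 we show that $f$ is likely to stay below $2F$. From this we derive the bound on the objective in §3.2, and the bounds on $|C|$ and $|M|$ in §3.3.

## 3. Online clustering with outliers

---

**Algorithm 1:** Adaptive sampling with buckets

**Input:** A stream $u_1,u_2,\dots$ and parameters $k,z,\xi,\epsilon$.

**Output:** Centers $C$ and marked points $M$.

Set $q=k/\max(k,z)$, $\ \eta=\epsilon/240$ and $B=700k$. Start with $f=\xi/k$, with $C=M=\emptyset$, and with empty *buckets* $S_0,S_1,\dots$. Let $S$ always denote the union of the buckets.

When $u_t$ arrives:

1. Let $p_t=\min\left(q,\ d^2(u_t,S)/f\right)$. Let $\ell_t=\lfloor\log_4(q/p_t)\rfloor$, with $\ell_t=\infty$ if $p_t=0$. Draw an independent uniform *label* $\theta_t\in(0,1)$.
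2. If $\eta\theta_t<p_t$, add $u_t$ to $C$. Otherwise, add $u_t$ to $M$ if $p_t=q$, and ignore it if $p_t<q$.
3. If $\theta_t<p_t$ and $\ell_t\le\log t$, *store* $u_t$ in $S_{\ell_t}$. If that bucket now has $B$ points, double $f$ and empty all the buckets.

---

**Description of Algorithm 1.** Distances are measured only to the small working set $S$. Since $\eta<1$, every stored point is also a center, so $S\subseteq C$ at all times. Emptying the buckets removes nothing from $C$ or $M$. The cap $q$ satisfies $q\le1$ and $zq\le k$. For $p_t>0$, the definition of $\ell_t$ says that

$$q\,4^{-\ell_t-1}<p_t\le q\,4^{-\ell_t}.\tag{1}$$

Let $f_t$ be the value of $f$ when $u_t$ arrives. Note that $f_t$, $p_t$ and $\ell_t$ are determined by $\theta_1,\dots,\theta_{t-1}$.

### 3.1. Bounding the scale

**Definition 2** *An outlier $u_t$ is* bad *if $\theta_t<q$. An inlier $u_t$ is* bad *if $\theta_t<16\,d^2(u_t,C^*)/F$.*

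**Lemma 3** *Let $\mathcal E$ be the event that $f<2F$ throughout the run. Then $\Pr[\mathcal E]\ge 39/40$.*

**Proof** The expected number of bad points is at most $zq+16\,\mathrm{OPT}/F\le17k$. By Markov's inequality, with probability at least $39/40$ there are at most $680k$ of them. We show that in this case no bucket can fill while $f\ge F$. This suffices, because $f$ starts at $\xi/k\le F$ and changes only by doubling.

Consider a bucket $S_j$ at a moment when $f\ge F$, and put $\rho=\sqrt{fq\,4^{-j}}$. Every $u_t\in S_j$ was stored under the current value of $f$, and (1) gives $\rho^2/4<fp_t\le\rho^2$. When $u_t$ arrived, its squared distance to each earlier member of $S_j$ was at least $fp_t$. So the points of $S_j$ are at pairwise distance greater than $\rho/2$.

Now suppose that $u_t\in S_j$ is not bad. Since $\theta_t<p_t\le q$, it is an inlier, and

$$16\,d^2(u_t,C^*)\le F\theta_t\le fp_t\le\rho^2.$$

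Thus $u_t$ lies within $\rho/4$ of a center in $C^*$. No two points of $S_j$ can lie this close to the same center, so at most $k$ points of $S_j$ are not bad. Hence $|S_j|\le681k<B$. ■

### 3.2. An O(1) approximation to the objective

We serve each optimal cluster through its point of smallest label. That point need not be a center, and it may even be marked.

**Lemma 4** *The probability that $\mathcal E$ holds and $\sum_{u\in V_{\rm in}\setminus M}d^2(u,C)>241\,\mathrm{OPT}+\epsilon\xi$ is at most $1/40$.*

**Proof** Suppose that $\mathcal E$ holds. An ignored point $u_t$ has $p_t<q$, so its squared distance to $S$ on arrival equals $f_tp_t$. Since $S\subseteq C$, every ignored point satisfies $d^2(u_t,C)\le2Fp_t$.

We claim that for every $u_s\notin M$ and every $u_t\in V$,

$$d(u_s,C)\le d(u_s,u_t)+\sqrt{2\eta F\theta_t}.\tag{2}$$

This is clear if either point is in $C$. Otherwise $u_s$ is ignored and $p_t\le\eta\theta_t$, and there are two cases.

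*Case 1: $u_t$ is ignored.* Then $d^2(u_t,C)\le 2Fp_t\le2\eta F\theta_t$, and the triangle inequality gives (2).

*Case 2: $u_t$ is marked.* Then $p_s<q=p_t$, so $d^2(u_s,C)\le2Fp_s\le2\eta F\theta_t$, which again gives (2).

Let $P$ be an optimal cluster with center $c$ and cost $\mathrm{OPT}_P=\sum_{u\in P}d^2(u,c)$. Let $\theta_P$ be the smallest label in $P$, and let $v$ be the point that has it. Apply (2) with $u_t=v$, and use $d(u,v)\le d(u,c)+d(v,c)$. The square of a sum of three terms is at most three times the sum of their squares, so on $\mathcal E$,

$$\sum_{u\in P\setminus M}d^2(u,C)\ \le\ X_P:=3\,\mathrm{OPT}_P+3|P|\,d^2(v,c)+6\eta F|P|\,\theta_P.$$

The variable $X_P$ depends only on the labels in $P$, and we take its expectation without conditioning on $\mathcal E$. By symmetry $v$ is uniform in $P$, so $\mathbb E\left[|P|\,d^2(v,c)\right]=\mathrm{OPT}_P$. Also $\mathbb E[\theta_P]=\int_0^1(1-x)^{|P|}dx=1/(|P|+1)$. Summing over the clusters gives

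$$\mathbb E\Big[\sum_P X_P\Big]\le6\,\mathrm{OPT}+6\eta kF.$$

By Markov's inequality, with probability at least $39/40$,

$$\sum_PX_P\le240\,\mathrm{OPT}+\epsilon\max(\xi,\mathrm{OPT})\le241\,\mathrm{OPT}+\epsilon\xi.\qquad ■$$

### 3.3. Bounding the number of centers and marked points

Call step $t$ *early* if $f_t<2F$. On the event $\mathcal E$, every step is early.

**Lemma 5** *In expectation, the early steps add $O\left(\frac k\epsilon(1+\log n)\Lambda\right)$ points to $C$ and $O(z\Lambda)$ points to $M$.*

**Proof** At an early step, $f_t=2^i\xi/k$ for an integer $0\le i<\Lambda+1$. There are at most $3\Lambda$ such values, and under each of them a bucket receives at most $B$ points.

Let $T_j$ be the set of early steps $t$ with $\ell_t=j\le\log t$. The earlier labels determine both $p_t$ and whether $t\in T_j$. Given those labels, a step $t\in T_j$ stores its point in $S_j$ with probability $p_t$. Therefore

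$$\mathbb E\Big[\sum_{t\in T_j}p_t\Big]=\mathbb E\big[\text{number of points stored in }S_j\text{ at early steps}\big]\le3B\Lambda.\tag{3}$$

*Marked points.* If $z\le k$, then $q=1$. Any point with $p_t=q$ then becomes a center, so $M=\emptyset$. If $z>k$, then $q=k/z$. An early step that marks its point has $p_t=q$, and so lies in $T_0$. By (3), the expected number of such steps is at most $3B\Lambda/q=O(z\Lambda)$.

*Centers.* Given the earlier labels, $u_t$ becomes a center with probability at most $p_t/\eta$. An early step either lies in some $T_j$ with $0\le j\le\log n$, or has $\ell_t>\log t$. In the latter case $p_t\le t^{-2}$ by (1), and $\sum_t t^{-2}<2$. By (3), the expected number of centers added at early steps is at most

$$\frac{3B\Lambda(1+\log n)+2}{\eta}=O\left(\frac k\epsilon(1+\log n)\Lambda\right).\qquad ■$$

The theorem follows by combining the three lemmas.

**Proof** [of Theorem 1] When $u_t$ arrives, at most $1+\log t$ buckets are nonempty, and each has fewer than $B$ points. The work in a step is dominated by computing $d(u_t,S)$, which gives item 1.

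By Markov's inequality, each of the two counts in Lemma 5 exceeds 40 times its expectation with probability at most $1/40$. Lemmas 3 and 4 each contribute one more failure event of probability at most $1/40$. With probability at least $9/10$, none of these four events occurs. In that case $\mathcal E$ holds, and so does item 3. Every step is then early, so the two counts equal $|C|$ and $|M|$, which gives items 2 and 4. ■

**Remark.** The only geometric fact used is the triangle inequality. Theorem 1 therefore holds in any metric space, with $O(k(1+\log n))$ distance evaluations per point.
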